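# Compound Wishart Matrices and Changing Markets: The Age of the Predicted Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which day's risk is measured by the predicted risk of the optimal portfolio when the covariance matrix of $n$ assets is estimated from $T$ weighted observations. We attach to the inverse of a compound Wishart matrix a distribution on the ages of the observations, which controls the response of the predicted risk to every volatility path. For all nonincreasing weights, the mean age is at least $(n-2)/2$ days, and this is optimal to within half a day. For exponential weights with decay factor $\lambda$, the distribution is concentrated within $O(1/(1-\lambda))$ of the age $n-1$, uniformly in $n$ and $T$. In the proportional limit with $n/T>1/2$, a faster decay makes the predicted risk older. We also find the sharp rate at which any affine equivariant estimator can register a shock common to all assets.

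## 1. Introduction

A risk manager who estimates a covariance matrix from past returns faces two difficulties: the estimate is noisy, and the market changes while the data are being collected. The noise makes the optimal portfolio look safer than it is, and one corrects for this by a scaling factor. The usual answer to the second difficulty is to favour recent observations, as in the exponentially weighted moving average (EWMA).

Throughout, there are $n$ assets and $T$ daily observations. For equal weights, the scaling factor was obtained by Pafka and Kondor [9]. El Karoui [6] treated elliptical and correlated observations with $n$ proportional to $T$. Pafka, Potters and Kondor [10] computed the spectrum of the EWMA matrix and observed that a fast decay produces very noisy portfolios. Collins, McDonald and Saad [2] proposed to combine general weights with a scaling factor, so that the predicted risk would be both unbiased and representative of current conditions.

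These calculations describe the size of the error. Here we ask: **which day's risk does the predicted risk measure?** For a fixed portfolio, the weights give the answer. For the optimal portfolio, the answer is very different.

* Whatever nonincreasing weights are used, the last $k$ days carry on average at most a fraction $k/(n-1)$ of the influence on the predicted risk (Theorem 3.1).
* For the EWMA, the influence sits around the age $n-1$ (Theorem 3.2). With an infinite window, its mean age exceeds $n-1$ for every decay factor and every mixture of decay factors (Theorem 3.4).
* For arbitrary weights, the influence has an explicit profile, with an explicit error (Theorem 3.3).
* If a common shock lasting $k$ days multiplies the optimal variance by $a$, the geometric mean of the predicted variance grows by a factor of at most $1+(a-1)k/n$. A version of this holds for all affine equivariant estimators (Theorem 3.5).

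All these statements hold at finite $n$, and no deterministic scaling factor affects them.

The closest earlier results are the following. The profile in Theorem 3.3 is what one gets by formally differentiating the limiting equation of [6]; we prove it with no condition on the weights or on $n/T$. Dereziński et al. [5] approximate expected projection matrices, and hence the leverages used below. They require the sum of the weights to exceed $n$ times the largest weight, which excludes $n(1-\lambda)\ge1$, and their error does not resolve the difference between $n$ and $n-1$ that we need. For complex Gaussian data, Gao, Smith and Clark [7] expressed the law of the variable $\xi_n$ below through elementary symmetric polynomials. Proposition 3.2 serves as our substitute in the real case. In adaptive filtering, windows have been designed to track regression coefficients [11]. We know of no earlier statement of the delay found here.

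Section 2 defines the problem and collects some facts on compound Wishart matrices. The main results are proved in Section 3, and in Section 4 we apply them to equal and exponential weights.

## 2. Preliminary

### 2.1. The Optimal Portfolio

Let $\Sigma$ be positive definite and let $\mathbf e$ be the vector of ones. The optimal portfolio has variance
$$\sigma_P^2=\min_{w^t\mathbf e=1}w^t\Sigma w=(\mathbf e^t\Sigma^{-1}\mathbf e)^{-1}.$$
We index the observations by their age $0\le i<T$, where $n\le T\le\infty$. The returns are
$$Y_i=\sqrt{v_i}\,\Sigma^{1/2}x_i,\qquad x_i\ \text{i.i.d. }N(0,I_n),$$
where the volatility path $v=(v_i)$ is positive and bounded. The squared True risk at age $i$ is thus $v_i\sigma_P^2$. The model of [2] is $v=\mathbf 1$.

For positive summable weights $b=(b_i)$ and $B=\operatorname{diag}(b)$, the estimator and the squared Predicted risk are
$$\widehat\Sigma=\frac1{\operatorname{Tr}B}\sum_ib_iY_iY_i^t,\qquad \hat\sigma^2(v)=\min_{w^t\mathbf e=1}w^t\widehat\Sigma w .$$
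Choose an orthonormal basis whose last vector is $u=\sigma_P\Sigma^{-1/2}\mathbf e$, and let $W=\sum_ib_ix_ix_i^t$ be the white compound Wishart matrix. The substitution $w\mapsto\Sigma^{1/2}w/\sigma_P$ gives
$$\hat\sigma^2(v)=\frac{\sigma_P^2}{\operatorname{Tr}B}\,d_n(bv),\qquad d_n(b)=\min_{w_n=1}w^tWw=\frac1{(W^{-1})_{nn}},\tag{1}$$
where $bv=(b_iv_i)$. The ratio $Q$ of [2] equals $\operatorname{Tr}B/d_n(b)$.

### 2.2. Definition of the Problem

**Definition 2.1.** Let $\hat w$ attain the minimum defining $d_n(b)$. The *memory* of the Predicted risk is the random probability vector
$$\pi_i=\frac{b_i(\hat w^tx_i)^2}{d_n(b)}=\frac{\partial\log\hat\sigma^2(v)}{\partial\log v_i}\bigg|_{v=\mathbf 1}.$$
Its *mean age* is $A=\sum_i i\,E\pi_i$.

Such derivatives are familiar in regression diagnostics as case-weight influences [3]. Our goal is to locate $\pi$.

### 2.3. Notation

We write $\pi(f)=\sum_i\pi_if_i$, $\pi_{<k}=\sum_{i<k}\pi_i$, and so on. The symbols $\overset{\mathcal L}=$ and $\le_{st}$ denote equality in law and stochastic order. We put $\phi(y)=y/(1+y)$, and $\gamma_k$ denotes a $\mathrm{Beta}(k/2,(n-k)/2)$ variable.

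The sequence $b^{\setminus i}$ is $b$ with $b_i$ deleted, $e_j$ is the $j$-th elementary symmetric polynomial, and
$$t_j(b)=e_{j-1}(b)/e_j(b).$$
By Newton's inequalities, $t_j$ is nonincreasing in each weight.

Let $W_j$ be the leading $j\times j$ block of $W$, and let $x^{(j)}$ consist of the first $j$ coordinates of $x$. For $x\sim N(0,I_n)$ independent of $W$, set
$$\xi_j(b)=x^{(j)t}W_j^{-1}x^{(j)},\qquad h_i^{(j)}=b_i\,x_i^{(j)t}W_j^{-1}x_i^{(j)},\qquad d_j=\frac{\det W_j}{\det W_{j-1}},$$
with $\xi_0=h_i^{(0)}=0$. The $h_i^{(j)}$ are the *leverages*.

### 2.4. Some facts on compound Wishart matrices

The function $d_n$ is nondecreasing and homogeneous of degree one in $b$. It lies between a multiple of a $\chi_1^2$ variable and $W_{nn}$, so $\log d_n$ is integrable. For $T=\infty$, the variables $d_j,\xi_j,h_i^{(j)},\pi_i$ are the almost sure limits of their finite-window versions. The next lemma uses only standard arguments.

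**Lemma 2.1.**

(i) $\pi_i=h_i^{(n)}-h_i^{(n-1)}$ and $\sum_ih_i^{(n)}=n$. If $T>n$, then $h_i^{(n)}\overset{\mathcal L}=\phi(b_i\xi_n(b^{\setminus i}))$.

(ii) $\xi_{n-1}\le\xi_n$, and $\xi_n\overset{\mathcal L}=\chi_n^2/d_n$ with independent numerator and denominator.

(iii) Let $T<\infty$, $n\ge2$ and $g\sim N(0,I_T)$. Let $b'$ list the $T-1$ nonzero eigenvalues of $B'=B-Bgg^tB/g^tBg$. Then $d_n(b)\overset{\mathcal L}=d_{n-1}(b')$, the latter computed from data independent of $g$, and
$$e_j(b')=\sum_ig_i^2\,b_ie_j(b^{\setminus i})\Big/g^tBg .$$

(iv) Let $T<\infty$ and $m=T-n+1$. Then $\xi_n(b)\overset{\mathcal L}=1/\xi_m(1/b)$, and the memory for $(n,b)$ has the same law as the memory for $(m,1/b)$.

*Proof.* Let $X$ have rows $x_i^t$, and let $q_1,\dots,q_n$ be the Gram–Schmidt vectors of the columns of $B^{1/2}X$. Then $h_i^{(j)}=\sum_{l\le j}q_{l,i}^2$ and $\pi_i=q_{n,i}^2$. Together with the Sherman–Morrison formula, this gives (i). Part (ii) follows from block inversion and the orthogonal invariance of $W$.

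For (iii), write $X=(g,X')$. The Schur complement of $W_{11}$ in $W$ is $X'^tB'X'$, and the matrix determinant lemma gives
$$\det(I+sB')=\sum_ig_i^2b_i\prod_{l\ne i}(1+sb_l)\Big/g^tBg.$$

For (iv), complete $X$ to a square Gaussian matrix with QR decomposition $OR$. Here $O$ is Haar distributed and independent of $R_{nn}^2\sim\chi_m^2$. Let $B^{1/2}O=UR'$ be a second QR decomposition. Then $\pi_i=U_{in}^2$ and $d_n=R_{nn}^2R_{nn}'^2$.

We have $B^{-1/2}O=U(R'^{-1})^t$. With the columns read from right to left, this is a QR decomposition for the weights $1/b$. The $n$-th column becomes the $m$-th, and $R'_{nn}$ is replaced by its reciprocal. Since $\xi_n\overset{\mathcal L}=\chi_n^2/(\chi_m^2R_{nn}'^2)$ with independent factors, both claims follow. ∎

## 3. Main Results

We first show that the memory controls finite changes of volatility as well as infinitesimal ones. The statement holds for each sample, so $v$ may depend on the data.

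**Proposition 3.1.** For every volatility path $v$,
$$\Big(\sum_i\frac{\pi_i}{v_i}\Big)^{-1}\le\frac{\hat\sigma^2(v)}{\hat\sigma^2(\mathbf 1)}\le\sum_i\pi_iv_i .$$

*Proof.* Using $\hat w$ in the minimum for $d_n(bv)$ gives the upper bound. Since $W\hat w=d_n(b)u$, every $w$ with $w_n=1$ satisfies $d_n(b)=\sum_ib_i(\hat w^tx_i)(w^tx_i)$. By the Cauchy–Schwarz inequality,
$$d_n(b)^2\le d_n(b)\sum_i\frac{\pi_i}{v_i}\cdot\sum_ib_iv_i(w^tx_i)^2.$$
Minimize over $w$. ∎

The first theorem bounds the reaction to an arbitrarily large volatility in the last $k$ days.

**Theorem 3.1.** Let $b_0\ge b_1\ge\cdots$ and $1\le k<n$. Let $\hat\sigma_{*k}^2$ be the supremum of $\hat\sigma^2(v)$ over all paths with $v_i=1$ for $i\ge k$. Then
$$\hat\sigma^2_{*k}\le_{st}\frac{\hat\sigma^2(\mathbf 1)}{1-\gamma_k},\tag{2}$$
where $\gamma_k$ is independent of $\hat\sigma^2(\mathbf 1)$. For equal weights and any finite $T$, the two sides have the same law. Moreover,
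$$E\pi_{<k}\le\frac k{n-1},\qquad A\ge\frac{n-2}2 .\tag{3}$$

*Proof.* Let $K=\{x_0,\dots,x_{k-1}\}^\perp$. The supremum of $d_n(bv)$ is
$$d^*=\min\Big\{\sum_{i\ge k}b_i(w^tx_i)^2:\ w\in K,\ w^tu=1\Big\}.$$
Indeed, $d^*$ is clearly an upper bound. As $v_0,\dots,v_{k-1}\to\infty$, the minimizers stay bounded and their limit points lie in $K$.

Given $K$, the projections of the remaining $x_i$ on $K$ are standard Gaussian, and the constraint reads $w^tP_Ku=1$. Since $|P_Ku|^2\overset{\mathcal L}=1-\gamma_k$,
$$d^*\overset{\mathcal L}=\frac{d_{n-k}(b_k,b_{k+1},\dots)}{1-\gamma_k},\tag{4}$$
with independent numerator and denominator.

In Lemma 2.1(iii), interlacing gives $b_i'\ge b_{i+1}$. Applying this $k$ times yields $d_{n-k}(b_k,b_{k+1},\dots)\le_{st}d_n(b)$, first for finite $T$ and then in the limit. This proves (2). For unit weights, both of these variables are $\chi^2_{T-n+1}$.

By Proposition 3.1, $d^*/d_n(b)\ge1/(1-\pi_{<k})$. Let $\psi$ be the digamma function. For $k\le n-2$, Jensen's inequality and (2) give
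$$-\log(1-E\pi_{<k})\le E\log d^*-E\log d_n\le\psi\Big(\frac n2\Big)-\psi\Big(\frac{n-k}2\Big)\le\log\frac{n-1}{n-1-k}.$$
The last step uses $\psi'(y)=\sum_{j\ge0}(y+j)^{-2}\le1/(y-\frac12)$. The case $k=n-1$ is trivial. Finally,
$$A=\sum_{k\ge1}E\pi_{\ge k}\ge\sum_{k=1}^{n-1}\Big(1-\frac k{n-1}\Big)=\frac{n-2}2.\qquad∎$$

The next two theorems say where the memory lies.

**Theorem 3.2.** Let $b_i=\lambda^i$ with $0<\lambda<1$, and let $1\le n\le T\le\infty$. For every integer $\ell\ge1$,
$$E\pi_{\le n-1-\ell}\le8\lambda^{\ell-3}\qquad\text{and}\qquad E\pi_{\ge n-1+\ell}\le8\lambda^{\ell-3}.$$

**Theorem 3.3.** Let $b$ be arbitrary and $n<T\le\infty$. Define $\tau>0$ by $\sum_i\phi(\tau b_i)=n$, and put
$$p_i=\phi(\tau b_i),\qquad V=\sum_ip_i(1-p_i),\qquad\mu_i=\frac{p_i(1-p_i)}V .$$
For every deterministic sequence $f$ with values in $[0,1]$,
$$|E\pi(f)-\mu(f)|\le6V^{-1/2},\qquad E|\pi(f)-\mu(f)|\le6V^{-1/4}.$$

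**Remark 3.1.** The profile $\mu$ is small at very large weights as well as at very small ones. The optimizer has $n-1$ free parameters and spends them on cancelling the returns of the most heavily weighted days. Those days then contribute almost nothing to the Predicted risk.

Both proofs rest on the following auxiliary estimate.

**Proposition 3.2.** Let $T<\infty$. If $T\ge n+2$, then $E\xi_n\le t_{n+2}$. If $3\le n\le T$, then $E\xi_n^{-1}\le1/t_{n-2}$.

*Proof of Proposition 3.2.* The second claim follows from the first by Lemma 2.1(iv), because $e_j(1/b)=e_{T-j}(b)/e_T(b)$. By Lemma 2.1(ii), it is enough to prove
$$E[1/d_n]\le t_{n+2}/(n+2).\tag{5}$$

Let $n=1$. Put $p(s)=\prod_i(1+sb_i)$ and $r_j=p^{(j)}/p^{(j-1)}$ for $s\ge0$, so that $E[1/d_1]=\frac12\int_0^\infty p^{-1/2}ds$. For $j=1,2$, let $S_a=\sum_z(s-z)^{-a}$, summed over the roots $z$ of $p^{(j-1)}$, which are negative. A direct computation and the Cauchy–Schwarz inequality give
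$$r_j-2r_{j+1}+r_{j+2}=\frac{2(S_1S_3-S_2^2)}{S_1(S_1^2-S_2)}\ge0 .$$
Adding the case $j=1$ to twice the case $j=2$ gives $r_1+2r_4\ge3r_3$. Since $r_3'=r_3(r_4-r_3)$,
$$-\Big(\frac{p^{-1/2}}{r_3}\Big)'=p^{-1/2}\,\frac{r_1/2+r_4-r_3}{r_3}\ge\frac12p^{-1/2}.$$
Integration gives $E[1/d_1]\le1/r_3(0)=t_3/3$.

For $n\ge2$, induction and Lemma 2.1(iii) give
$$E[1/d_n]\le\frac1{n+1}E\,\frac{\sum_i\alpha_ig_i^2}{\sum_i\beta_ig_i^2},\qquad\alpha_i=b_ie_n(b^{\setminus i}),\quad\beta_i=b_ie_{n+1}(b^{\setminus i}).$$
Put $c_i=E[g_i^2/\sum_l\beta_lg_l^2]$, so that $\sum_i\beta_ic_i=1$. Suppose $b_i\ge b_j$. Then $\beta_i-\beta_j=(b_i-b_j)e_{n+1}(b^{\setminus i,j})\ge0$, and exchanging $g_i$ with $g_j$ shows that $c_i\le c_j$. Also $\alpha_i/\beta_i=t_{n+1}(b^{\setminus i})\ge\alpha_j/\beta_j$. Chebyshev's sum inequality with weights $\beta_i$ therefore gives
$$\sum_i\alpha_ic_i\le\frac{\sum_i\alpha_i}{\sum_i\beta_i}=\frac{(n+1)e_{n+1}}{(n+2)e_{n+2}} .$$
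This proves (5). ∎

*Proof of Theorem 3.2.* By Fatou's lemma we may take $T<\infty$. Consider the second inequality. We may assume $8\lambda^{\ell-3}<1$ and $T\ge n+\ell$, since otherwise it is trivial. Then $\ell\ge4$ and $z=\lambda^{T-n-2}<1/8$.

Let $c=(1,\lambda,\dots,\lambda^{T-2})$. The $q$-binomial theorem gives
$$t_j(c)=\frac{\lambda^{1-j}-\lambda}{1-\lambda^{T-j}} .\tag{6}$$
For $j\le0$ we define $t_j(c)$ by this expression, which is then nonpositive. By Jensen's inequality and Proposition 3.2, $E\xi_{n-1}(c)\ge t_{n-3}(c)$ for every $n\ge1$.

We have $\lambda c\le b^{\setminus i}\le c$ termwise, and $\phi$ is 1-Lipschitz. Hence Lemma 2.1(i),(ii) gives
$$E\pi_i\le\lambda^i\big(E\xi_n(b^{\setminus i})-E\xi_{n-1}(b^{\setminus i})\big)\le\lambda^i\big(\lambda^{-1}t_{n+2}(c)-t_{n-3}(c)\big).$$
The last bracket equals
$$\frac{\lambda^{-n-2}-1}{1-z}-\frac{\lambda^{4-n}-\lambda}{1-\lambda^5z},$$
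which is at most
$$\lambda^{-n-2}\Big(\frac1{1-z}-\frac{\lambda^6}{1-\lambda^6z}\Big)\le\lambda^{-n-2}\frac{1-\lambda^6}{(1-z)^2}\le8(1-\lambda)\lambda^{-n-2}.$$
Summing over $i\ge n-1+\ell$ proves the second inequality.

The weights $1/b$ are proportional to $b$ in reverse order. Indicating the number of assets by a superscript, Lemma 2.1(iv) gives
$$(\pi_i^{(n)})_i\overset{\mathcal L}=(\pi^{(T-n+1)}_{T-1-i})_i .\tag{7}$$
The first inequality for $n$ is therefore the second one for $T-n+1$. ∎

*Proof of Theorem 3.3.* The proof has two parts. First we show that, if $V\ge12$, the variable $Z=\log(\xi_n/\tau)$ satisfies
$$|EZ|\le4/V,\qquad EZ^2\le10/V.\tag{8}$$
Let $T<\infty$, and note that $V\le\min(n,T-n)$. Put $N(y)=\sum_i\phi(e^yb_i)$. Since $|N''|\le N'$, we have $N'(y)\ge V-|N(y)-n|$.

A sum of independent Bernoulli variables with parameters $\phi(t_jb_i)$ takes the value $l$ with probability proportional to $e_lt_j^l$. So both $j-1$ and $j$ are modes. By Darroch's theorem [4], the mean of a sum of independent Bernoulli variables is within $1$ of every mode. Hence $j-1\le N(\log t_j)\le j$, and
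$$\log(t_{n+2}/\tau)\le\frac2{V-2},\qquad\log(\tau/t_{n-2})\le\frac3{V-3}.$$
Proposition 3.2 now gives $Ee^{\pm Z}\le e^{4/V}$, which extends to $T=\infty$ by Fatou's lemma. Jensen's inequality and $Z^2\le e^Z+e^{-Z}-2$ yield (8).

For the second part we may assume $V\ge36$. For $0\le s\le1$, let $\tau_s,V_s,\mu_s$ correspond to the weights $be^{sf}$. Put
$$Z_s=\log\frac{\chi_n^2}{\tau_s\,d_n(be^{sf})},$$
with the same independent $\chi^2_n$ for all $s$. Differentiation gives
$$(\log\tau_s)'=-\mu_s(f),\qquad\big(\log p_i(1-p_i)\big)'=(1-2p_i)(f_i-\mu_s(f)).$$
Therefore $V_s\ge V/e>12$, and $|\mu_s(f)'|\le\operatorname{Var}_{\mu_s}(f)\le1/4$. It follows that
$$|\log(\tau_0/\tau_s)-s\mu(f)|\le s^2/8 .$$
Proposition 3.1 and Hoeffding's lemma, $\log\pi(e^{\pm sf})\le\pm s\pi(f)+s^2/8$, give
$$|\log d_n(be^{sf})-\log d_n(b)-s\pi(f)|\le s^2/8 .$$
So $\pi(f)-\mu(f)$ differs from $(Z_0-Z_s)/s$ by at most $s/4$. By (8),
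$$|E\pi(f)-\mu(f)|\le\frac s4+\frac{15}{sV},\qquad E|\pi(f)-\mu(f)|\le\frac s4+\frac9{s\sqrt V}.$$
Take $s=6V^{-1/2}$ and $s=6V^{-1/4}$, respectively. If the chosen value exceeds $1$, the corresponding claim is trivial. ∎

For the EWMA with an infinite window, the bound on $A$ in (3) can be doubled. The hypothesis below also covers every summable mixture of geometric sequences.

**Theorem 3.4.** Let $n\ge2$ and $T=\infty$, and suppose that $b_{i+1}/b_i$ is nondecreasing. Then $A>n-1$. For $b_i=\lambda^i$ and $n\ge3$,
$$n-1<A\le n-1+\Big(2n+1+\frac8{1-\lambda}\Big)\lambda^{n-2}.$$

*Proof.* Let $b^+=(b_1,b_2,\dots)$. We have $h^{(n)}_{i+1}=\max_wb_{i+1}(w^tx_{i+1})^2/w^tWw$. Restricting $w$ to $x_0^\perp$ gives
$$Eh^{(n)}_{i+1}(b)\ge Eh_i^{(n-1)}(b^+).\tag{9}$$

The sequence $f_i=\log(b_{i+1}/b_i)$ is nondecreasing, and it is bounded because $b$ is summable. The path $be^{sf}$ joins $b$ to $b^+$. Along it, let $H$ be the projection onto the first $n-1$ weighted columns of $X$, so that $H_{ii}=h_i^{(n-1)}$. Then $H_{ii}'=\sum_j(f_i-f_j)H_{ij}^2$, and
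$$\frac{d}{ds}\sum_{i<k}H_{ii}=\sum_{i<k\le j}(f_i-f_j)H_{ij}^2\le0 .$$
As the trace of $H$ is constant, $\sum_{i\ge k}h_i^{(n-1)}(b)\le\sum_{i\ge k}h_i^{(n-1)}(b^+)$. With (9) and Lemma 2.1(i), this gives $E\pi_{\ge k}\ge Eh_k^{(n)}$. Summing over $k\ge1$, we get $A\ge n-Eh_0^{(n)}>n-1$.

Now let $b_i=\lambda^i$, and write $h_i=h_i^{(n)}$. Since $b^+=\lambda b$, (9) gives $E\pi_i\ge Eh_i-Eh_{i+1}$. Summing over $i<k$ yields
$$E\pi_{\ge k}\le Eh_k+1-Eh_0.\tag{10}$$
Letting $T\to\infty$ in Proposition 3.2 and (6), we obtain
$$E[\lambda/\xi_j]\le\frac{\lambda^{j-2}}{1-\lambda^{j-2}}\qquad(j\ge3).\tag{11}$$
Since $1-h_0\overset{\mathcal L}=\phi(\lambda/\xi_n)$ and $\phi$ is concave, $1-Eh_0\le\lambda^{n-2}$. Use (10) for $k\le2n$ and Theorem 3.2 for $k>2n$, and sum over $k$. ∎

**Remark 3.2.** A scaling factor that depends on the data can remove the delay in $v$. Compute $\widehat\Sigma$ from the ages $i\ge1$ and multiply it by $Y_0^t\widehat\Sigma^{-1}Y_0/n$. By Lemma 2.1(ii), for every deterministic $v$ the resulting predicted variance has mean logarithm $\log(v_0\sigma_P^2)+E\log(\chi_n^2/n)$.

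We next exhibit a change of risk for which no such repair is possible. Fix $a\ge1$ and a set $S$ of $k$ ages, $1\le k<n$. We compare three models of independent centered Gaussian returns. In all three, the covariance outside $S$ is $\Sigma$.

* *No shock* ($E_0$). The covariance on $S$ is $\Sigma$.
* *Common shock* ($E_{\rm c}$). The covariance on $S$ is
$$\Sigma+(a-1)\sigma_P^2\mathbf e\mathbf e^t=\Sigma^{1/2}(I+(a-1)uu^t)\Sigma^{1/2}.$$
The optimal portfolio is unchanged, and its variance is multiplied by $a$.
* *Random shock* ($E_{\rm r}$). In the last expression, $u$ is replaced by a uniformly random unit vector $u'$, drawn once. The optimal variance is multiplied by at most $1/(1-(u^tu')^2)=1+O_P(1/n)$.

An estimator is *affine equivariant* if $\widehat\Sigma(YM)=M^t\widehat\Sigma(Y)M$ for every invertible $M$, where $Y$ has rows $Y_i^t$. This property makes the law of $Q$ independent of $\Sigma$, which is what allows a universal scaling factor. Such an estimator might inflate itself after any large return, whether or not the optimal risk has changed. We therefore measure its response against the random shock.

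**Theorem 3.5.** Let $T<\infty$ and
$$L=E\log\big(1+(a-1)\gamma_k\big)\le\log\Big(1+(a-1)\frac kn\Big).$$

(i) For all positive weights, $0\le E_{\rm c}\log\hat\sigma^2-E_0\log\hat\sigma^2\le L$. The upper bound is attained when $T=n$.

(ii) For every almost surely positive definite, affine equivariant estimator for which the expectations are finite,
$$E_{\rm c}\log\hat\sigma^2-E_{\rm r}\log\hat\sigma^2\le L.$$
The constant $L$ cannot be lowered.

For part (ii) we need a lemma.

**Lemma 3.1.** Let $M$ be positive semidefinite, and let $u$ have density proportional to $\exp(u^tMu)$ on the unit sphere. If $\theta,\theta_0$ are unit vectors and $M\theta_0=0$, then $E\log(\theta^tu)^2\ge E\log(\theta_0^tu)^2$.

*Proof.* Let $g\sim N(0,I_n)$ and $F(g)=\log(\theta^tg)^2-\log(\theta_0^tg)^2$. For small $s$, a Gaussian change of measure gives
$$E\big[e^{sg^tMg/2}F(g)\big]=\det(I-sM)^{-1/2}\,\log\big(\theta^t(I-sM)^{-1}\theta\big).$$
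Let $M'$ be the compression of $M$ to $\theta^\perp$. By Cramer's rule, the logarithm equals
$$\log\frac{\det(I-sM')}{\det(I-sM)}=\sum_{j\ge1}\frac{s^j}j\big(\operatorname{Tr}M^j-\operatorname{Tr}M'^j\big).$$
These coefficients are nonnegative by interlacing. The Taylor coefficients of $\det(I-sM)^{-1/2}$ are nonnegative too. Hence $E[(g^tMg)^lF(g)]\ge0$ for every $l$. By homogeneity, the same holds with $g$ replaced by $g/|g|$. Divide by $l!$ and sum over $l$. ∎

*Proof of Theorem 3.5.* Let $\tilde x_i=\Sigma^{-1/2}Y_i$, and let $P$ project onto the span of $\{\tilde x_i:i\in S\}$. Under the common shock, these vectors are the rows of a matrix $(\Gamma,\sqrt a\,y)$, where $\Gamma$ is $k\times(n-1)$ and $\Gamma,y$ are standard Gaussian. Since $y^t(\Gamma\Gamma^t)^{-1}y\overset{\mathcal L}=\gamma_k/(1-\gamma_k)$,
$$1-u^tPu=\frac1{1+a\,y^t(\Gamma\Gamma^t)^{-1}y}\overset{\mathcal L}=\frac{1-\gamma_k}{1+(a-1)\gamma_k}.\tag{12}$$

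(i) For $\varepsilon>0$, put
$$W_S=\sum_{i\in S}b_i\tilde x_i\tilde x_i^t,\qquad \tilde W=W_S+\sum_{i\notin S}b_i\tilde x_i\tilde x_i^t+\varepsilon I.$$
The leading $(n-1)\times(n-1)$ block of $\tilde W$ does not depend on $a$. So $\tilde d=1/(\tilde W^{-1})_{nn}$ satisfies
$$\frac{\partial\log\tilde d}{\partial\log a}=\frac{\partial\log\det\tilde W}{\partial\log a}=u^t\tilde W^{-1}W_Su.$$
This derivative is bounded by $\|W_S\|/\varepsilon$, so we may differentiate under the expectation.

The matrix $\tilde W-W_S$ is orthogonally invariant and independent of $W_S$. Hence $\bar G=E[\tilde W^{-1}\mid W_S]$ commutes with the reflection along each eigenvector of $W_S$, and therefore with $W_S$. It follows that
$$0\preceq\bar GW_S=W_S^{1/2}\bar GW_S^{1/2}\preceq P.$$
By (12), the derivative of $E\log\tilde d$ lies between $0$ and
$$E\frac{a\gamma_k}{1+(a-1)\gamma_k}=\frac{\partial L}{\partial\log a}.$$
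Integrate from $a=1$, and let $\varepsilon\to0$ by monotone convergence.

If $T=n$, let $\zeta$ be a unit normal to the first $n-1$ columns of the whitened data, and let $\eta$ be the last column. Then, at $\varepsilon=0$, $\tilde d=(\zeta^t\eta)^2/\zeta^tB^{-1}\zeta$. Given $\zeta$, the variable $\zeta^t\eta$ is centered Gaussian with variance $1+(a-1)\sum_{i\in S}\zeta_i^2$. As $\sum_{i\in S}\zeta_i^2\overset{\mathcal L}=\gamma_k$, equality holds.

(ii) By equivariance, $\hat\sigma^2=\sigma_P^2/u^tGu$, where $G$ is the inverse of the estimator applied to the whitened data. By rotation, we may take $u$ and $u'$ independent and uniform, with the data shocked along $u$. The difference to be bounded is then
$$\Delta(G)=E\log u'^tGu'-E\log u^tGu .$$
Given the data, $u'$ is uniform, and $u$ has the density of Lemma 3.1 with
$$M=\tfrac12(1-1/a)\sum_{i\in S}\tilde x_i\tilde x_i^t.$$

For an auxiliary vector $\zeta\sim N(0,G)$, we have $\log u^tGu=E_\zeta\log(\zeta^tu)^2+C$, with $C$ an absolute constant. So the conditional difference is an average, over $\theta=\zeta/|\zeta|$, of
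$$E\big[\log(\theta^tu')^2-\log(\theta^tu)^2\,\big|\,\text{data}\big].$$
The first term does not depend on $\theta$. By Lemma 3.1, the whole expression is maximal at every unit vector in the range of $I-P$. Hence $\Delta(G)\le\Delta(I-P)$, and by (12),
$$\Delta(I-P)=E\log(1-\gamma_k)-E\log\frac{1-\gamma_k}{1+(a-1)\gamma_k}=L.$$

Finally, let the weights on $S$ tend to infinity. By the argument for (4), the minima in (1) for the two models increase to $d/(1-u^tPu)$ and $d'/(1-u'^tPu')$, where $d\overset{\mathcal L}=d'$. So the difference tends to $L$. ∎

## 4. Applications

### 4.1. The case of equal weights

If $B=I_T$, symmetry gives $E\pi_i=1/T$ and $A=(T-1)/2$. For the shortest admissible window $T=n$, we get $E\pi_{<k}=k/n$ and $A=(n-1)/2$. By (3), no choice of nonincreasing weights and window length improves on this mean age by more than half a day.

### 4.2. EWMA with a finite window

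Let $b_i=\lambda^i$. Two exact statements follow from (7).

If $T=n$, the memory has the law of $(\lambda^{-i}g_i^2/\sum_j\lambda^{-j}g_j^2)_i$, with $g$ standard Gaussian. The weights are thus applied in reverse order.

If $T=2n-1$, the law of the memory is symmetric about the age $n-1$. So $A=n-1$ for every $\lambda$, exactly as for equal weights.

We now turn to the regime considered in [2].

**Corollary 4.1.** Suppose that $T\to\infty$, $n/T\to r\in(0,1)$ and $(1-\lambda)T\to c\in(0,\infty)$. Then $\sum_ii\pi_i/T$ converges in $L^1$ to
$$\mathcal A(r,c)=r+\frac r{e^{rc}-1}-\frac{1-r}{e^{(1-r)c}-1}.$$
As $c$ goes from $0$ to $\infty$, $\mathcal A$ moves monotonically from $1/2$ to $r$. It is strictly increasing in $c$ if and only if $r>1/2$.

*Proof.* Apply Theorem 3.3 with $f_i=i/T$. By convergence of Riemann sums, $\tau$ tends to the value for which $p(x)=\phi(\tau e^{-cx})$ has $\int_0^1p=r$. Solving this equation gives
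$$p(0)=\frac{1-e^{-rc}}{1-e^{-c}},\qquad p(1)=e^{-(1-r)c}p(0).$$
Since $p'=-cp(1-p)$, the ratio $V/T$ has a positive limit, and
$$\mu(f)\to\frac{\int_0^1xp'(x)\,dx}{\int_0^1p'(x)\,dx}=\frac{r-p(1)}{p(0)-p(1)}=\mathcal A(r,c).$$
Finally, $\partial_c\mathcal A=c^{-2}\big[\rho((1-r)c/2)-\rho(rc/2)\big]$, where $\rho(y)=y^2/\sinh^2y$ is strictly decreasing. ∎

All the EWMA experiments in [2] have $n/T>1/2$. One of them uses $n=200$, $T=250$ and $\lambda=0.996$, that is, $r=0.8$ and $c=1$. At these values the limiting mean age of the weights is about $0.42\,T$, while that of the Predicted risk is about $0.55\,T$. Equal weights give $0.5\,T$.

**Remark 4.1.** We have not used the inverse moment formula of [1], quoted as Theorem 2.1 in [2], which cannot hold for general $B$. For $n=1$ and $T\ge4$, it would give $E[1/\sum_ib_ig_i^2]=\operatorname{Tr}(B^{-1})/(T(T-2))$. As one weight tends to zero, the left side stays bounded and the right side does not. Our conclusions are the same whichever deterministic scaling factor is used.

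### 4.3. EWMA with a fixed decay factor

For fixed $\lambda$ and large $n$, the Predicted risk reproduces a rise in volatility about $n$ days late.

**Corollary 4.2.** Let $b_i=\lambda^i$. Let $v_i=a>1$ for $i<k$, and $v_i=1$ otherwise.

(i) If $k<n$, then $1\le E[\hat\sigma^2(v)/\hat\sigma^2(\mathbf 1)]\le1+8(a-1)\lambda^{n-k-3}$.

(ii) If $k\ge n$, then $1\le E[a\hat\sigma^2(\mathbf 1)/\hat\sigma^2(v)]\le1+8(a-1)\lambda^{k-n-2}$.

(iii) If $T=\infty$ and $k\le n-3$, then
$$E\log\frac{\hat\sigma^2_{*k}}{\hat\sigma^2(\mathbf 1)}\le-\log(1-\lambda^{n-k-2}).$$

*Proof.* Parts (i) and (ii) follow from Proposition 3.1 and Theorem 3.2.

For (iii), $W-x_0x_0^t$ has the law of $\lambda W$, and its determinant is $(1-h_0^{(n)})\det W$. This last identity is the conversion factor formula of recursive least squares [8]. Hence $E\log(1-h^{(n)}_0)=n\log\lambda$. Since $h_0^{(n)}/(1-h_0^{(n)})\overset{\mathcal L}=\chi_n^2/(\lambda d_n)$,
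$$E\log d_n=E\log\chi^2_n+(n-1)\log\lambda-E\log h_0^{(n)}.$$
Use this for $n$ and for $n-k$ in (4), together with $E\log(1-\gamma_k)=E\log\chi^2_{n-k}-E\log\chi^2_n$. We obtain
$$E\log(d^*/d_n)=E\log h_0^{(n)}-E\log h_0^{(n-k)}\le E\log(1+\lambda/\xi_{n-k}).$$
Jensen's inequality and (11) complete the proof. ∎

**Example 4.1.** Take the RiskMetrics value $\lambda=0.94$, with $n=200$ and $T=\infty$. The last $100$ days carry about $99.8\%$ of the weight. By (iii), however large the volatility on those days, the geometric mean of the predicted variance rises by less than $0.24\%$.

**Example 4.2.** Take $n=200$ and a common shock that has doubled the True risk for $20$ days. By Theorem 3.5(i), no choice of weights raises the geometric mean of the Predicted risk by a factor larger than $\sqrt{1.3}\approx1.14$.

## 5. Conclusion

The Predicted risk of the optimal portfolio has a minimum age that is set by the number of assets. A deterministic scaling factor corrects its level and leaves this age unchanged. Nonincreasing weights cannot bring the mean age below $(n-2)/2$, and exponential weights concentrate the memory around the age $n-1$. For a common shock, a delay of order $n$ is shared by all affine equivariant estimators. Avoiding it requires giving up equivariance, as factor models, filtering and shrinkage do.

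Two refinements remain unproved. We expect that $n-1$ can be replaced by $n$ in the first bound of (3), which would make the shortest equal-weight window exactly optimal. We also expect that the monotonicity in Corollary 4.1 holds at every finite size, with the threshold at $T=2n-1$.
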